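\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\FP}{\mathit{FP}}
\newcommand{\Strong}{$\cG$-\textsc{Strong-Rec}}
\newcommand{\Weak}{$\cG$-\textsc{Weak-Rec}}
\newcommand{\Recog}{$\cG$-\textsc{Recognition}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Limits of One-Round Reconstruction of Hereditary Graph Classes
in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the congested clique model, each of $n$ nodes knows its neighborhood in a
labeled graph $G$ and sends $b$ bits per round to every other node. The nodes
\emph{reconstruct} a class $\cG$ if they all learn $G$ when $G\in\cG$ and all
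reject otherwise. Montealegre, Perez-Salazar, Rapaport and Todinca showed that
every hereditary class can be reconstructed in one round, with private coins
and bandwidth $\cO(\max_{k\le n}\log|\cG_k|/k+\log n)$, where $\cG_k$ is the
set of $k$-node graphs in $\cG$. We prove that neither the coins nor the
maximum can be removed from this statement.

(i) There is a hereditary class with $2^{\cO(n\log n)}$ graphs on $n$ nodes
for which every deterministic one-round algorithm needs bandwidth
$\Omega(\sqrt n\log n)$, while $\cO(\log n)$ suffices with private coins. The
class is obtained by the probabilistic method, and for this class the bound is
tight up to a factor $\log n$.
(ii) For cographs, interval graphs and unit disc graphs, a deterministic
one-round algorithm whose messages can be computed with $m$ bits of memory, in
one pass over the neighbors in arbitrary order, must have $bm=\Omega(n)$.
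(iii) For every class we determine the randomized one-round bandwidth, up to a
factor two and an additive $\cO(\log n)$. It follows that for every
$\varepsilon>0$ there is a hereditary class that, for infinitely many $n$, has
only $2^{\cO(n\log n)}$ graphs and needs bandwidth
$\Omega(n^{1/2-\varepsilon})$ even with public coins. This answers a question
of the above authors in the negative, and the exponent $1/2$ is best possible.
\end{abstract}

\section{Introduction}

The \emph{congested clique}~\cite{LPPP} is a model of distributed computing
that isolates the effect of limited bandwidth. It has $n$ nodes, with
identifiers $1,\dots,n$, and a link between every two of them. The input is a
graph $G$ on the same nodes, and node $v$ is given the vector
$x_v\in\{0,1\}^n$ describing its neighborhood. In each of $R$ synchronous
rounds, every node sends a $b$-bit message over each of its links. Local
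computation is free, and at the end all nodes must know the answer. One calls
$b$ the \emph{bandwidth} and $Rb$ the \emph{cost}. In the \emph{broadcast}
congested clique, a node sends the same message over all its links.

Montealegre, Perez-Salazar, Rapaport and Todinca~\cite{MPRT} studied three
problems associated with a set of graphs $\cG$.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\emph{Problem} & \emph{Input} & \emph{Output}\\
\hline
\Strong & any graph $G$ & the edges of $G$ if $G\in\cG$, and \textsf{reject} if not\\
\Weak & a graph $G\in\cG$ & the edges of $G$\\
\Recog & any graph $G$ & \textsf{accept} if $G\in\cG$, and \textsf{reject} if not\\
\hline
\end{tabular}
\end{center}

An algorithm for the first problem solves the other two. Let $\cG_n$ be the
set of graphs of $\cG$ with node set $[n]=\{1,\dots,n\}$. By counting,
reconstruction has cost at least $\log|\cG_n|/n-\cO(1)$. It is shown
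in~\cite{MPRT} that two rounds attain this bound, up to a constant factor and
an additive $\cO(\log n)$, and that one round in general does not.

For hereditary classes, however, a single round goes a long way. Put
\[
\mu_n(\cG)=\max_{k\in[n]}\frac{\log|\cG_k|}{k}.
\]
Theorem~1 of~\cite{MPRT} states that, if $\cG$ is hereditary, then {\Strong}
can be solved with high probability by a one-round private-coin algorithm of
bandwidth $\cO(\mu_n(\cG)+\log n)$. This is $\cO(\log n)$ whenever $\cG$ is
\emph{factorial}, by which we mean that $\log|\cG_n|=\cO(n\log n)$. Forests,
planar graphs, cographs, interval graphs, unit disc graphs and circle graphs
are all factorial.

One may hope to improve this theorem in two ways. The first is to make it
deterministic, as is known to be possible for forests, planar graphs and all
other classes of bounded degeneracy. The second, proposed as an open question
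in~\cite[Section~6]{MPRT}, is to replace $\mu_n(\cG)$ by the counting bound
$\log|\cG_n|/n$. We show that neither improvement is possible.

\subsection{Our Results}

In Section~\ref{sec:coins} we prove that there is a factorial hereditary class
$\cG$ such that, for all large $n$, every deterministic one-round algorithm
for {\Recog} has bandwidth
\[
\Omega(\sqrt n\log n).
\]
No assumption is made on how the messages are computed. The bound also holds
for public-coin algorithms that never accept a graph outside $\cG$. The class
is not explicit. It can be reconstructed deterministically with bandwidth
$\cO(\sqrt n\log^2n)$ in one round, and with bandwidth $\cO(\log n)$ if we
allow either private coins or a second round of one bit.

We get a polynomial gap at larger growth rates as well. For every
$\alpha\in[0,1)$ there is a hereditary class with
$\log|\cG_n|=\cO(n^{1+\alpha}\log n)$ that needs deterministic one-round
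bandwidth $\Omega(n^{(1+\alpha)/2}\log n)$. If the messages are required to be
sums in abelian groups, as the fingerprints of~\cite{MPRT} are, then for every
$\varepsilon>0$ some factorial hereditary class needs deterministic one-round
bandwidth $\Omega(n^{1-\varepsilon})$.

In Section~\ref{sec:classical} we turn to familiar classes. Here we need a
hypothesis on the nodes, namely that their messages can be computed with $m$
bits of memory (Definition~\ref{def:memory}). We show that a deterministic
one-round algorithm for {\Strong} satisfies
\[
(2b+1)(2m+1)\ge n-1
\]
when $\cG$ is the class of cographs, interval graphs, unit disc graphs or
circle graphs. Thus deterministic fingerprints need $\Omega(\sqrt n)$ bits for
these classes, and bandwidth $\cO(\log n)$ would require memory
$\Omega(n/\log n)$. With coins, bandwidth and memory $\cO(\log n)$ are enough.

In Section~\ref{sec:random} we define a parameter $\lambda_n(\cG)$ and show
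that, for every set of graphs, the optimal randomized one-round bandwidth for
reconstruction lies between $\lambda_n(\cG)-1$ and
$2\lambda_n(\cG)+\cO(\log n)$. This has three consequences. The general
private-coin bound $\cO(\sqrt{\log|\cG_n|\log n}+\log n)$ of~\cite{MPRT}
improves to $\cO(\sqrt{\log|\cG_n|}+\log n)$, which matches the lower bound
given there. The term $\mu_n(\cG)$ is necessary for every hereditary class
closed under adding isolated nodes. Finally, the open question has a negative
answer: for every $\varepsilon>0$, some hereditary class needs bandwidth
$\Omega(n^{1/2-\varepsilon})$ at infinitely many sizes $n$ where the counting
bound is $\cO(\log n)$. No hereditary class has this property with
$\varepsilon=0$.

\subsection{Related Work}

Deterministic one-round reconstruction was introduced by Becker et
al.~\cite{BMN}. For every $D\ge1$, there is a deterministic one-round
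algorithm of bandwidth $\cO(D\log n)$ that reconstructs the input if it is
$D$-degenerate and rejects otherwise~\cite{MT,BMRT20}. For cographs, Kari et
al.~\cite{KMRS} gave a public-coin algorithm of bandwidth $\cO(\log n)$, and
the coins were made private in~\cite{MPRT}.

The closest earlier lower bound is Theorem~5 of~\cite{MPRT}. By counting
algorithms, it produces a set with at most $2^n$ graphs of each size $n$ whose
deterministic one-round recognition needs bandwidth $\Omega(n)$. That set is
not required to be hereditary, or even closed under isomorphism, and the proof
gives no control over its induced subgraphs. Other separations between
deterministic and randomized one-round algorithms are known~\cite{BMRT14}, and
Robinson and Tan~\cite{RT} recently proved a deterministic bound of
$\Omega(n^{1/3})$ for connectivity. To our knowledge, no superlogarithmic
bound was known for a factorial hereditary class.

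Our construction in Section~\ref{sec:coins} combines the counting of
algorithms in~\cite{MPRT} with an idea of Hatami and Hatami~\cite{HH}. To
refute the implicit graph conjecture, they showed that about $2^{\sqrt n}$
sparse random graphs of each size $n$ generate a factorial class. Their lower
bound concerns the length of adjacency labels. In our setting the number of
algorithms is doubly exponential in the length of the input of a node, so we
draw all the graphs inside one host graph of small degree.

The argument of Section~\ref{sec:classical} attaches many nodes, each unable
to report a certain change in its neighborhood, to a few nodes that cannot
report for all of them. This layout is used by Robinson and Tan~\cite{RT}. The
additional difficulty here is that we do not control which changes go
unreported, and yet one of the two graphs that we confuse must belong to a very
small class.

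The algorithm of Section~\ref{sec:random} is that of~\cite{MPRT} with a
sharper analysis, and $\lambda_n$ is a worst-case form of the Slepian--Wolf
conditions~\cite{SW}. Hereditary classes with oscillating growth were
constructed by Balogh, Bollob\'as and Weinreich~\cite{BBW}, and they are named
in~\cite{MPRT} as the case where the known bounds do not meet. Our example in
that section is of the same kind.

\section{Preliminaries}

\subsection{Graphs and Classes}

Logarithms are in base two. A \emph{class} is a set of graphs closed under
isomorphism, and it is \emph{hereditary} if it also contains the induced
subgraphs of its members. The class \emph{generated} by a set of graphs is the
smallest hereditary class containing it. We only consider sets $\cG$ with
$\cG_n\ne\emptyset$ for all $n$. A graph is \emph{$D$-degenerate} if each of
its subgraphs has a node of degree at most $D$. We write $A(G)$ for the
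adjacency matrix of $G$. For $k\ge2$, there are at most $k^{2t}$ graphs on
$[k]$ with at most $t$ edges.

\subsection{One-Round Algorithms}

Our deterministic lower bounds only use the fact that node $n$ answers
correctly. Given a deterministic one-round algorithm, let
$f_v(x_v)\in\{0,1\}^b$ be the message that node $v$ sends to node $n$. The
\emph{encoding} of the algorithm is the map
$G\mapsto(f_1(x_1),\dots,f_{n-1}(x_{n-1}))$. The output of node $n$ is
determined by $x_n$ and the encoding of $G$.

An algorithm for {\Recog}, possibly with public coins, is \emph{sound} if
every node accepts each graph of $\cG$ with probability at least $1/2$, and
each other graph with probability $0$. Correct deterministic algorithms are
sound.

\begin{definition}\label{def:memory}
A deterministic one-round algorithm has \emph{memory} $m$ if, for every node
$v<n$ and every $U\subseteq[n]$, there is a map
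$\sigma_{v,U}:\{0,1\}^U\to\{0,1\}^m$ such that $f_v(z)$ is determined by
$\sigma_{v,U}(z|_U)$ and $z|_{[n]\setminus U}$. It is \emph{additive} if, for
every $v<n$, there are an abelian group $\Gamma_v$ of order at most $2^b$ and
elements $g_{v,1},\dots,g_{v,n}\in\Gamma_v$ such that
$f_v(z)=\sum_{u:z_u=1}g_{v,u}$.
\end{definition}

Suppose that every node can compute its message by reading the identifiers of
its neighbors once, in whatever order they are presented, while storing $m$
bits. Then the algorithm has memory $m$: present the neighbors in $U$ first,
and let $\sigma_{v,U}$ be the stored bits. In particular, an additive
algorithm has memory $b$.

\subsection{Fingerprints}

For a prime $p$, an integer vector $z$ of length $n$ and $t\in\mathbb F_p$,
let $\FP(z,t)=\sum_{i}z_it^{i-1}\in\mathbb F_p$. Following~\cite{MPRT}, for
$T\in\mathbb F_p^n$ we put
$\FP(G,T)=(\FP(x_1,T_1),\dots,\FP(x_n,T_n))$. For fixed $T$, sending these
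values is an additive algorithm.

\begin{lemma}[\cite{MPRT}]\label{lem:fp}
If $A(G)-A(H)$ has $k$ nonzero rows and $T$ is uniform in $\mathbb F_p^n$,
then $\FP(G,T)=\FP(H,T)$ with probability at most $(n/p)^k$. This event
depends on $G$ and $H$ only through $A(G)-A(H)$.
\end{lemma}

\begin{proof}
The event says that $\FP(z,T_v)=0$ for every $v$, where $z$ is row $v$ of
$A(G)-A(H)$. A nonzero row has entries in $\{-1,0,1\}$, so it defines a
nonzero polynomial over $\mathbb F_p$, which has fewer than $n$ roots. The
$T_v$ are independent.
\end{proof}

The next lemma combines the proofs of Theorem~1 and Lemma~2 of~\cite{MPRT}.

\begin{lemma}\label{lem:sep}
Let $\cG$ be hereditary and let $p>2n^24^{\mu_n(\cG)}$ be prime. There is
$T\in\mathbb F_p^n$ such that $G\mapsto\FP(G,T)$ is injective on $\cG_n$.
\end{lemma}

\begin{proof}
Let $G,H\in\cG_n$ be distinct, and let $S$ be the set of indices of the
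nonzero rows of $A(G)-A(H)$. This matrix is symmetric, so it vanishes outside
$S\times S$ and is determined by $S$, $G[S]$ and $H[S]$. Since $\cG$ is
hereditary, at most $n^k|\cG_k|^2\le(n4^{\mu_n(\cG)})^k$ matrices arise with
$|S|=k$. By Lemma~\ref{lem:fp}, a random $T$ fails with probability at most
$\sum_{k=1}^n(n^24^{\mu_n(\cG)}/p)^k<1$.
\end{proof}

Hence, for a factorial hereditary class, one deterministic round of bandwidth
$\cO(\log n)$ leaves at most one candidate in $\cG_n$. The lower bounds of the
next two sections measure the cost of making sure that the input is this
candidate.

\section{Recognizing Hereditary Classes Without Coins}\label{sec:coins}

We build a hard class in two steps. For each $n$ we fix a host graph $H_n$
whose small subgraphs are sparse. We then select some spanning subgraphs of
$H_n$, enough to defeat every algorithm of small bandwidth, but few enough to
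generate a small class.

\subsection{The Host Graphs}

Fix $\gamma\in(0,1/2]$, and put $c=\lceil8/\gamma\rceil$ and
$d_n=n^{1-\gamma}\log n$. Hidden constants may depend on $\gamma$.

\begin{lemma}\label{lem:host}
There is $n_0\ge256$ such that, for every $n\ge n_0$, some graph $H_n$ on
$[n]$ has the following properties.
\begin{itemize}
\item[1)] Node $n$ is isolated, all degrees are at most $d_n$, and there are
at least $nd_n/8$ edges.
\item[2)] Every set of $k\le n^{\gamma/2}$ nodes spans at most $ck$ edges.
\item[3)] Every set of $k$ nodes spans at most $ck(\log n+kd_n/n)$ edges.
\end{itemize}
\end{lemma}

\begin{proof}
Join each pair of $[n-1]$ independently with probability $q=d_n/(2n)$.
Expected degrees are below $d_n/2$, the expected number of edges is
$(1-o(1))nd_n/4$, and $d_n\ge\sqrt n$. By the Chernoff bound, (1) holds with
probability $1-o(1)$.

A given set of $k$ nodes spans at least $t$ edges with probability at most
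$(ek^2q/(2t))^t$. For (2), take $t=ck$. For large $n$ the base of the power is
at most $kq\le n^{-\gamma/4}$, so the probability is at most $n^{-2k}$.
For~(3), take $t=\lceil ck(\log n+kd_n/n)\rceil$. The base is at most
$e/(4c)\le1/2$, so the probability is at most $2^{-t}\le n^{-2k}$. There are
at most $n^k$ sets of size $k$. Hence (2) or (3) fails with probability at
most $2\sum_{k\ge1}n^{-k}=o(1)$.
\end{proof}

Let $\Omega_n$ be the set of spanning subgraphs of $H_n$.

\begin{lemma}\label{lem:speed}
For each $n\ge n_0$ let $\cM_n\subseteq\Omega_n$ be nonempty, and let $\cG$ be
the class generated by $\bigcup_n\cM_n$. Then, for all large $k$,
\[
\log|\cG_k|\le\cO(k\log k)+
\max_{n_0\le n<k^{2/\gamma}}\min\left\{\log|\cM_n|,\ \frac{ck^2d_n}{n}\right\}.
\]
Moreover, all graphs of $\cG_k$ are $\cO(k^{1-\gamma}\log k)$-degenerate.
\end{lemma}

\begin{proof}
A graph $G\in\cG_k$ is given by an integer $n\ge k$, a graph $M\in\cM_n$ and
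an injection $\pi:[k]\to[n]$, with $ij\in E(G)$ if and only if
$\pi(i)\pi(j)\in E(M)$.

Suppose first that $n\ge k^{2/\gamma}$. By Lemma~\ref{lem:host}(2), every
$j$-node subgraph of $G$ has at most $cj$ edges. So $G$ is $2c$-degenerate,
and at most $k^{2ck}$ graphs arise from all such $n$ together.

Suppose now that $n<k^{2/\gamma}$, so that $\log n=\cO(\log k)$. There are
$2^{\cO(k\log k)}$ choices for $n$ and $\pi$. Once they are made, $G$ is
determined by $M$. It is also determined by a subset of the edges that
$\pi([k])$ spans in $H_n$, and by Lemma~\ref{lem:host}(3) there are at most
$\cO(k\log k)+ck^2d_n/n$ such edges. This proves the bound on $|\cG_k|$.
Finally, every subgraph of $G$ has average degree at most $2c(\log n+kd_n/n)$,
and $kd_n/n=kn^{-\gamma}\log n\le k^{1-\gamma}\log n$.
\end{proof}

\subsection{Defeating All Algorithms at Once}

\begin{lemma}\label{lem:sample}
Let $n\ge n_0$ and $b=\lfloor d_n/32\rfloor$, and let $\Phi$ be a nonempty set
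of maps from $\Omega_n$ to $\{0,1\}^{(n-1)b}$. There is a nonempty set
$\cM_n\subseteq\Omega_n$ with $|\cM_n|\le\log|\Phi|+2$ and the following
property. If $\cM_n\subseteq\cG_n$ and $\log|\cG_n|\le nd_n/32$, then there is
no sound one-round algorithm for {\Recog} whose encoding, restricted to
$\Omega_n$, belongs to $\Phi$ for every outcome of the coins.
\end{lemma}

\begin{proof}
Let $h\ge nd_n/8$ be the number of edges of $H_n$. Then $|\Omega_n|=2^h$,
$nb\le h/4$ and $h\ge8$. Say that $\varphi\in\Phi$ \emph{exposes}
$G\in\Omega_n$ if at most $2^{h/4}$ graphs $G'\in\Omega_n$ satisfy
$\varphi(G')=\varphi(G)$. Since $\varphi$ takes at most $2^{h/4}$ values, it
exposes at most $2^{h/2}$ graphs.

Let $N=\lceil\log|\Phi|\rceil+1$, and draw $M_1,\dots,M_N$ independently and
uniformly from $\Omega_n$. A given $\varphi$ exposes at least half of the
entries of this list with probability at most
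\[
2^N\bigl(2^{-h/2}\bigr)^{N/2}\le2^{-N}<1/|\Phi|.
\]
So we can fix a list of which every $\varphi\in\Phi$ exposes fewer than half
of the entries. Let $\cM_n$ be the set of its entries. Note that this choice
does not depend on $\cG$.

Suppose that $\cG$ is as in the statement and that such an algorithm exists.
With probability one, node $n$ rejects all graphs on $[n]$ outside $\cG_n$,
since there are finitely many. The expected fraction of entries of the list
that it accepts is at least $1/2$. We can therefore fix the coins so that node
$n$ accepts only graphs of $\cG_n$, and accepts at least half of the entries.
Let $\varphi\in\Phi$ be the resulting encoding. Some accepted entry $M_i$ is
not exposed by $\varphi$. Node $n$ is isolated in every graph of $\Omega_n$,
so it accepts every $G'\in\Omega_n$ with $\varphi(G')=\varphi(M_i)$. There are
more than $2^{h/4}\ge|\cG_n|$ of these graphs, a contradiction.
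\end{proof}

\begin{theorem}\label{thm:main}
For every $\alpha\in[0,1)$ there is a hereditary class $\cG$ with
$\log|\cG_n|=\cO(n^{1+\alpha}\log n)$ for which the following holds.
\begin{itemize}
\item[1)] For all large $n$, every sound one-round algorithm for {\Recog}, and
in particular every deterministic one, has bandwidth greater than
$\frac1{32}n^{(1+\alpha)/2}\log n$.
\item[2)] There is a deterministic one-round algorithm for {\Strong} with
bandwidth $\cO(n^{(1+\alpha)/2}\log^2n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\gamma=(1-\alpha)/2$, so that $d_n=n^{(1+\alpha)/2}\log n$. For
$n\ge n_0$, let $\Phi$ consist of the restrictions to $\Omega_n$ of the
encodings of all deterministic algorithms of bandwidth
$b=\lfloor d_n/32\rfloor$. A node has at most $2^{d_n}$ different
neighborhoods in the graphs of $\Omega_n$, so $\log|\Phi|\le nb2^{d_n}$.
Lemma~\ref{lem:sample} gives a set $\cM_n$ with $\log|\cM_n|=\cO(d_n)$. Let
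$\cG$ be the class generated by $\bigcup_n\cM_n$.

Since $\min\{1,t\}\le t^{1-\gamma}$ for all $t>0$, we have
\[
\min\left\{d_n,\frac{k^2d_n}{n}\right\}
\le d_n\left(\frac{k^2}{n}\right)^{1-\gamma}=k^{1+\alpha}\log n.
\]
For $n<k^{2/\gamma}$ this is $\cO(k^{1+\alpha}\log k)$. By
Lemma~\ref{lem:speed}, $\log|\cG_k|=\cO(k^{1+\alpha}\log k)$.

\medskip
1) We have $nd_n=n^{(3+\alpha)/2}\log n$ and $1+\alpha<(3+\alpha)/2$. Hence
$\log|\cG_n|\le nd_n/32$ for all large $n$. Lemma~\ref{lem:sample} now
excludes every sound algorithm of bandwidth $\lfloor d_n/32\rfloor$, and by
padding the messages, every one of smaller bandwidth.

\medskip
2) By Lemma~\ref{lem:speed}, the graphs of $\cG_n$ are $D$-degenerate for some
$D=\cO(d_n)$. The nodes run the algorithm of~\cite{MT,BMRT20}, which has
bandwidth $\cO(D\log n)$. If it rejects, so do they. Otherwise they know $G$,
and test locally whether $G\in\cG_n$.
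\end{proof}

\begin{corollary}\label{cor:factorial}
There is a factorial hereditary class $\cG$ with the following properties.
\begin{itemize}
\item[1)] {\Strong} can be solved with bandwidth $\cO(\log n)$ in one round
with private coins, and in two rounds deterministically.
\item[2)] Every deterministic one-round algorithm for {\Strong} has bandwidth
$\Omega(\sqrt n\log n)$.
\item[3)] Every one-round private-coin algorithm for {\Strong} with error at
most $1/3$, bandwidth $b$ and $r$ random bits per node satisfies
$2^rb=\Omega(\sqrt n\log n)$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\alpha=0$ in Theorem~\ref{thm:main}, which gives (2). The private-coin
algorithm in (1) is that of~\cite{MPRT}. For the deterministic one, the nodes
broadcast the fingerprints of Lemma~\ref{lem:sep} and reject if no graph of
$\cG_n$ matches them. Otherwise each node announces, with one bit, whether its
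neighborhood is the same in the input and in the matching graph.

For (3), let each node send over each link all the $2^r$ messages that it
could send there. Every node can then compute the probability with which it
would reject, which is at most $1/3$ on $\cG$ and at least $2/3$ elsewhere.
This solves {\Recog} deterministically with bandwidth $2^rb$.
\end{proof}

In particular, a one-round private-coin algorithm of polylogarithmic bandwidth
for this class needs $(1/2-o(1))\log n$ random bits per node. The algorithm
of~\cite{MPRT} draws one field element of $\cO(\log n)$ bits per node.

\subsection{Additive Algorithms}

There are far fewer additive algorithms than general ones. A polynomial number
of graphs of each size is enough to defeat them, and this lets us use much
denser hosts.

\begin{theorem}\label{thm:additive}
For every $\varepsilon>0$ there is a factorial hereditary class $\cG$ such
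that every deterministic additive one-round algorithm for {\Recog} has
bandwidth $\Omega(n^{1-\varepsilon})$.
\end{theorem}

\begin{proof}
Take $\gamma=\min\{\varepsilon,1/2\}$ and $b=\lfloor d_n/32\rfloor$. Up to
isomorphism there are at most $q$ abelian groups of order $q$, and hence at
most $4^b$ of order at most $2^b$. For each of them, fix a representation of
its elements by $b$-bit strings. This loses no generality, since the receiver
can translate between representations. A node is now described by its group
and $n$ elements of it, so the set $\Phi$ of additive encodings satisfies
$\log|\Phi|\le n(n+2)b$.

Lemma~\ref{lem:sample} gives sets $\cM_n$ with $\log|\cM_n|=\cO(\log n)$. By
Lemma~\ref{lem:speed} they generate a factorial class $\cG$. In particular
$\log|\cG_n|\le nd_n/32$ for large $n$, and so an additive algorithm for
{\Recog} has bandwidth greater than $d_n/32$.
\end{proof}

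\section{Reconstructing Familiar Classes with Bounded Memory}
\label{sec:classical}

The classes of Section~\ref{sec:coins} are hard because they are chosen at
random. We now show that, for nodes of small memory, it is already hard to
verify that the input consists of two cliques. In the following statement,
cliques and sides of complete bipartite graphs may be empty.

\begin{theorem}\label{thm:memory}
Consider a deterministic one-round algorithm for {\Strong} with bandwidth $b$
and memory $m$.
\begin{itemize}
\item[1)] If $\cG$ contains all disjoint unions of two complete bipartite
graphs, or all unit interval graphs, then $(2b+1)(2m+1)\ge n-1$.
\item[2)] If $\cG$ contains all disjoint unions of two cliques, then
$(2m+1)^2\ge n-1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a=b$ in case (1) and $a=m$ in case (2), and put $k=2a+1$. Suppose for a
contradiction that $n-1>k(2m+1)$. Let $I=[k]$ and $J=\{k+1,\dots,n-1\}$, so
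that $|J|>2km$.

\medskip\noindent\emph{The graphs.}
To each $s\in\{0,1\}^n$ we associate a graph $G(s)\in\cG_n$ such that
\begin{equation}\label{eq:cross}
\text{for } i\in I \text{ and } j\notin I,\qquad
ij\in E(G(s))\iff s_i=s_j.
\end{equation}
For the first family in (1), these are the only edges. For unit interval
graphs, place $i\in I$ at the point $(-1)^{s_i}$ of the real line, place
$j\notin I$ at $(-1)^{s_j}/3$, and join the nodes at distance at most one. In
both constructions the graph induced on $[n]\setminus I$ does not depend on
$s$: it is edgeless in the first and complete in the second. In case (2), join
every two nodes $u,v$ with $s_u=s_v$.

For each $j\in J$ there is a map $h_j:\{0,1\}^I\to\{0,1\}^a$ with the
following property.
\begin{itemize}
\item[$(*)$] In any $G(s)$, if the part $z\in\{0,1\}^I$ of the neighborhood
vector of $j$ is replaced by $z'$ with $h_j(z')=h_j(z)$, then the message of
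$j$ does not change.
\end{itemize}
In case (1), the rest of the neighborhood of $j$ is fixed, and we let $h_j(z)$
be the message itself. In case (2) we take $h_j=\sigma_{j,I}$.

\medskip\noindent\emph{Changes that the nodes of $J$ do not report.}
Write $\bar w$ for the complement of $w\in\{0,1\}^I$. The pair
$(h_j(w),h_j(\bar w))$ takes at most $2^{2a}=2^{k-1}$ values. So, for each
$j$, at least half of the vectors $w$ share their pair with another vector. By
averaging, there are a vector $w$ and a set $J'\subseteq J$ with
$|J'|\ge|J|/2>km$, such that each $j\in J'$ has a nonzero $u_j\in\{0,1\}^I$
satisfying
\begin{equation}\label{eq:hide}
h_j(w\oplus u_j)=h_j(w)
\qquad\text{and}\qquad
h_j(\bar w\oplus u_j)=h_j(\bar w).
\end{equation}
The same $u_j$ appears in both equalities. This is what allows us to choose
the bit $s_j$ afterwards.

\medskip\noindent\emph{Changes that the nodes of $I$ do not report.}
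For $i\in I$, let $U_i=\{j\in J':(u_j)_i=1\}$. For $y\in\{0,1\}^{J'}$, let
$G_y=G(s)$, where $s$ equals $w$ on $I$, equals $y$ on $J'$, and is zero
elsewhere. Let $z_i(y)\in\{0,1\}^{U_i}$ be the restriction to $U_i$ of the
neighborhood vector of $i$ in $G_y$. The tuple
$(\sigma_{i,U_i}(z_i(y)))_{i\in I}$ has $km<|J'|$ bits, so there are
$y\ne y'$ with
\begin{equation}\label{eq:rows}
\sigma_{i,U_i}(z_i(y))=\sigma_{i,U_i}(z_i(y'))\qquad\text{for all }i\in I.
\end{equation}

\medskip\noindent\emph{Two graphs with the same messages.}
Obtain $G'$ from $G_y$ by reversing the adjacency of every pair $ij$ with
$i\in I$, $j\in U_i$ and $y_j\ne y'_j$. Since $y\neq y'$ and every $u_j$ is
nonzero, $G'\ne G_y$. We compare the messages in the two graphs.

Let $i\in I$. By~\eqref{eq:cross}, its neighborhood vector in $G'$ equals
$z_i(y')$ on $U_i$, and outside $U_i$ it is the same as in $G_y$.
By~\eqref{eq:rows}, its message is unchanged.

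Let $j\in J'$ with $y_j\ne y'_j$. By~\eqref{eq:cross}, the restriction to $I$
of its neighborhood vector in $G_y$ is $w$ or $\bar w$. In $G'$ the vector
$u_j$ is added to this restriction, and nothing else is modified.
By~\eqref{eq:hide} and $(*)$, its message is unchanged.

All other nodes, including $n$, have the same neighborhood in both graphs.
Therefore node $n$ outputs the edges of $G_y$ on input $G'$. This is wrong
whether or not $G'$ belongs to $\cG$.
\end{proof}

\begin{corollary}\label{cor:classical}
Let $\cG$ be the class of cographs, circle graphs, interval graphs or unit
disc graphs. A deterministic one-round algorithm with bandwidth $b$ and memory
$m$ satisfies $(2b+1)(2m+1)\ge n-1$ if it solves {\Strong}, and
$(b+\log n)(m+\log n)=\Omega(n)$ if it solves {\Recog}. In particular, an
additive algorithm for either problem has bandwidth $\Omega(\sqrt n)$.
\end{corollary}

\begin{proof}
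The first two classes contain all disjoint unions of two complete bipartite
graphs, and the other two contain all unit interval graphs. So
Theorem~\ref{thm:memory}(1) applies. All four classes are factorial and
hereditary. Appending the fingerprints of Lemma~\ref{lem:sep} to an algorithm
for {\Recog} therefore gives one for {\Strong}, and increases the bandwidth
and the memory by $\cO(\log n)$.
\end{proof}

\section{Revisiting the Randomized Case}\label{sec:random}

We now allow coins and two-sided error. For a graph $G$ on $[n]$ and a
nonempty set $S\subseteq[n]$, let $\cG_n(G,S)$ be the set of graphs of $\cG_n$
in which every node outside $S$ has the same neighborhood as in $G$. Only the
nodes of $S$ can tell these graphs apart, which suggests the parameter
\[
\lambda_n(\cG)=\max_{G\in\cG_n}\ \max_{\emptyset\ne S\subseteq[n]}
\frac{\log|\cG_n(G,S)|}{|S|}.
\]
The inequality $|\cG_n(G,S)|\le2^{\lambda_n(\cG)|S|}$ also holds for
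$G\notin\cG_n$, because $\cG_n(G,S)=\cG_n(H,S)$ for every $H\in\cG_n(G,S)$.

\begin{theorem}\label{thm:lambda}
Let $\cG$ be any set of graphs.
\begin{itemize}
\item[1)] There is a one-round private-coin algorithm for {\Strong} with error
at most $1/n$ and bandwidth $2\lambda_n(\cG)+\cO(\log n)$.
\item[2)] Consider a public-coin algorithm for {\Weak} with error at most
$1/2$, running either in one round of the congested clique or in any number of
rounds of the broadcast congested clique. Its cost is at least
$\lambda_n(\cG)-1$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_n(\cG)$.

\medskip
1) Let $p$ be the least prime above $2n^32^\lambda$. Each node $v$ draws
$T_v\in\mathbb F_p$ uniformly and broadcasts $T_v$ and $\FP(x_v,T_v)$, which
takes $2\lambda+\cO(\log n)$ bits. If exactly one $H\in\cG_n$ has
$\FP(H,T)=\FP(G,T)$, the nodes output it. Otherwise they reject.

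An error requires some $H\in\cG_n\setminus\{G\}$ with the same fingerprint as
$G$. If $S$ is the set of nodes whose neighborhoods in $G$ and $H$ differ,
then $H\in\cG_n(G,S)$. By Lemma~\ref{lem:fp}, the error probability is at most
\[
\sum_{k=1}^n\binom nk2^{\lambda k}\left(\frac np\right)^k
\le\sum_{k\ge1}(2n)^{-k}\le\frac1n.
\]

2) Choose $G$ and $S$ with $|\cG_n(G,S)|=2^{\lambda|S|}$, and a node $v\in S$.
Fix the coins so that $v$ is correct on at least half of $\cG_n(G,S)$. On this
set the nodes outside $S$ have fixed inputs. In a one-round algorithm their
messages are therefore fixed. In a broadcast algorithm their messages are
determined, round after round, by those of the nodes of $S$. In both cases,
the output of $v$ is determined by at most $|S|Rb$ bits sent by $S$ and by the
input of $v$, which takes at most $2^{|S|-1}$ values. Hence
$2^{|S|Rb+|S|-1}\ge2^{\lambda|S|-1}$.
\end{proof}

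\begin{corollary}\label{cor:lambda}
\leavevmode
\begin{itemize}
\item[1)] For every set of graphs $\cG$, there is a one-round private-coin
algorithm for {\Strong} with error at most $1/n$ and bandwidth
$\cO(\sqrt{\log|\cG_n|}+\log n)$.
\item[2)] If $\cG$ is hereditary then $\lambda_n(\cG)\le\mu_n(\cG)$. Equality
holds if $\cG$ is also closed under adding isolated nodes.
\end{itemize}
\end{corollary}

\begin{proof}
A graph $H\in\cG_n(G,S)$ is determined by $H[S]$. With $k=|S|$, this gives
\[
\frac{\log|\cG_n(G,S)|}{k}\le
\min\left\{\frac k2,\frac{\log|\cG_n|}{k}\right\}\le\sqrt{\log|\cG_n|/2},
\]
which proves (1). If $\cG$ is hereditary, it also gives
$|\cG_n(G,S)|\le|\cG_k|$. If moreover $\cG$ is closed under adding isolated
nodes, this is an equality when $G$ has no edges.
\end{proof}

Part (1) matches the lower bound $\Omega(\sqrt{\log|\cG_n|})$ for the class in
\cite[Theorem~4]{MPRT}.

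\subsection{How Far a Hereditary Class Can Be from the Counting Bound}

We use a theorem of Alon, Balogh, Bollob\'as and Morris~\cite{ABBM} in the
following form: a hereditary class satisfies either
$\log|\cG_k|=\Omega(k^2)$ for all large $k$, or
$\log|\cG_k|=\cO(k^{2-\eta})$ for some $\eta\in(0,1)$.

\begin{theorem}\label{thm:osc}
\leavevmode
\begin{itemize}
\item[1)] For every $\varepsilon>0$ there are a hereditary class $\cG$ and an
infinite set $X$ of integers such that, for $n\in X$, we have
$\log|\cG_n|=\cO(n\log n)$ and $\lambda_n(\cG)\ge n^{1/2-\varepsilon}$.
\item[2)] If $\cG$ is hereditary and $\log|\cG_n|=\cO(n\log n)$ for $n$ in an
infinite set $X$, then there is $\varepsilon>0$ such that
$\lambda_n(\cG)=\cO(n^{1/2-\varepsilon})$ for $n\in X$.
\end{itemize}
\end{theorem}

\begin{proof}
1) We may assume $\varepsilon\le1/4$. Take the hosts of Lemma~\ref{lem:host}
with $\gamma=2\varepsilon$, and integers $n_0\le k_1<k_2<\cdots$ with
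$k_{t+1}^{\gamma/2}\ge k_t^2$. Let $\cG$ consist of the graphs that, once
their isolated nodes are deleted, are isomorphic to a subgraph of some
$H_{k_s}$. This class is hereditary and closed under adding isolated nodes.
Let $X=\{k_t^2:t\ge1\}$.

Let $n=k_t^2$, and let $G\in\cG_n$ come from $H_{k_s}$. If $s\le t$, then $G$
has at most $k_t^2=n$ edges. If $s>t$, then $n\le k_s^{\gamma/2}$, and $G$ has
at most $cn$ edges by Lemma~\ref{lem:host}(2). Hence $|\cG_n|\le n^{2cn}$. On
the other hand, $\cG_{k_t}$ contains all spanning subgraphs of $H_{k_t}$. By
Corollary~\ref{cor:lambda}(2), and since $\log k_t\ge8$,
\[
\lambda_n(\cG)=\mu_n(\cG)\ge\frac{\log|\cG_{k_t}|}{k_t}
\ge\frac{d_{k_t}}8\ge k_t^{1-\gamma}=n^{1/2-\varepsilon}.
\]

2) The hypothesis excludes the first alternative of~\cite{ABBM}, so
$\log|\cG_k|\le Ck^{2-\eta}$ for all $k$ and some constant $C$. Put
$L=\log|\cG_n|$ and $\theta=(1-\eta)/(2-\eta)<1/2$. For $|S|=k$ we have
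$|\cG_n(G,S)|\le\min\{|\cG_k|,|\cG_n|\}$, and
\[
\min\{Ck^{1-\eta},L/k\}\le(Ck^{1-\eta})^{1-\theta}(L/k)^{\theta}
=C^{1-\theta}L^\theta.
\]
Thus $\lambda_n(\cG)=\cO((n\log n)^\theta)$ for $n\in X$, and any
$\varepsilon<1/2-\theta$ will do.
\end{proof}

By Theorem~\ref{thm:lambda}, the class in part (1) needs one-round bandwidth
$n^{1/2-\varepsilon}-1$ for $n\in X$, even for {\Weak} and with public coins.
So bandwidth $\cO(\log|\cG_n|/n+\log n)$ cannot be achieved in one round for
all hereditary classes, and further broadcast rounds do not reduce the cost.

\section{Discussion}

We have seen that the one-round algorithm of~\cite{MPRT} for hereditary
classes needs both its coins and its dependence on the smaller sizes $k<n$.
With coins, the parameter $\lambda_n$ describes the bandwidth of every class
up to a constant factor and an additive $\cO(\log n)$. Without coins, the
growth of a hereditary class does not determine its bandwidth: forests and the
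class of Corollary~\ref{cor:factorial} are both factorial, and their
bandwidths are $\cO(\log n)$ and $\Omega(\sqrt n\log n)$.

Our bound against arbitrary deterministic algorithms is for a class that is
not explicit, and our bound for familiar classes assumes bounded memory. We
were not able to remove this assumption. Does every deterministic one-round
algorithm that recognizes cographs, or disjoint unions of two cliques, need
polynomial bandwidth? For two cliques, a positive answer would imply a
polynomial bound for computing connected components, since the components and
the degrees suffice to recognize these graphs.

We also do not know whether $\sqrt n\log n$ is the worst case among factorial
hereditary classes. Theorem~\ref{thm:additive} shows that a general
deterministic upper bound of $\cO(n^{1-\varepsilon})$, with $\varepsilon>0$
independent of the class, could not come from additive messages.

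\end{document}
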